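# Lower Bounds for Markov Chain Decoding of Consecutive Positives

Claude

*Autonomous unpublished manuscript*

**Abstract**—Luo and Zhang proposed to screen a clone map with a random $k$-set design, to choose the number of pools from Fano's inequality, and to decode with a Gibbs sampler called MMCPD. We prove two lower bounds on the running time of this decoder. There are $n$ clones and $K$ randomly placed runs of positives of a fixed length $\ell\ge2$, where $K\to\infty$ and $K=o(n)$. The error model is fixed and has full support, the decoder uses a sparse Gibbs prior, and there are about $\beta K\ln(n/K)$ pools of fixed load. For explicit constants $\beta_F<\beta_S$, Fano's inequality requires $\beta\ge\beta_F$, and a single scan of the library makes only $o(K)$ errors when $\beta>\beta_S$. First, if $\beta<\ell\beta_S$, MMCPD from its prescribed start visits only $o(K)$ positives in $(n/K)^{1-\beta/(\ell\beta_S)-\varepsilon}$ sweeps. With $(n/K)^{o(1)}$ sweeps, it therefore needs at least $\ell$ times as many pools as the scan. Second, if $\beta<\beta_S$ and $\beta\le\ell\beta_F$, every local chain that preserves the posterior is trapped for $\exp(\Omega(K\ln(n/K)))$ steps when started from the posterior conditioned on missing the positives.

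**Index Terms**—pooling experiment, group testing, consecutive positive, random $k$-set design, Gibbs sampler, mixing time.

## 1 Introduction

Group testing, which goes back to Dorfman [6], finds a few positive items by testing pools of items. In DNA library screening the items are clones and the tests are unreliable. A pooling experiment therefore needs both enough pools to determine the positives and a decoder that can find them in reasonable time. This paper concerns the second requirement.

### 1.1 Markov Chain Decoders

Knill et al. [8] introduced MCPD, which estimates the posterior probability of each clone by Gibbs sampling. The method is still being developed, for example by Ueno and Kijima [16], but little has been proved about its speed.

The closest rigorous work concerns noiseless tests and unordered items. Iliopoulos and Zadik [7] gave first-moment evidence that local search succeeds on Bernoulli designs at the counting bound. Coja-Oghlan et al. [4] gave contrary evidence through low-degree lower bounds for detection. Lovig and Zadik [9] then proved a bottleneck for low-temperature local chains on Bernoulli designs, up to about $1.47$ times the counting bound, when the number of positives is a sufficiently small power of $n$.

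### 1.2 Clone Maps and Consecutive Positives

Neighboring clones of a map overlap, so positives occur in runs. Balding and Torney [1] and Colbourn [5] studied designs for this situation, and Ravi and Shomorony [13] analyzed block designs under a Markov prior. Luo and Zhang [10] kept the random $k$-set design and put the overlap into the decoder. Their MMCPD is MCPD with a Gibbs prior that favors runs. They choose the number of pools from a Fano bound, their Necessity Theorem.

We bound how close this decoder can come to that number. Under Assumptions 1–4 below, with $K$ runs of length $\ell$ and $m\sim\beta K\ln(n/K)$ pools, the following hold with high probability.

1. For $\beta>\beta_F$, the exact posterior identifies almost all positives, provided that the prior favors runs of length $\ell$ (Theorem 11). For $\beta>\beta_S$, one scan does so (Theorem 3).
2. For $\beta<\ell\beta_S$, MMCPD from its prescribed start needs a number of sweeps at least polynomial in $n/K$. If $w\le\ell$ neighboring clones are updated jointly, the same holds for $\beta<\ell\beta_S/w$ (Theorem 7).
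3. For $\beta<\beta_S$ and $\beta\le\ell\beta_F$, every local chain that preserves the posterior is exponentially slow from a specified start (Theorem 10).

Items 2 and 3 are the main results. A scan that ignores the order of the clones succeeds for $\beta>\ell\beta_S$. Thus MMCPD with $(n/K)^{o(1)}$ sweeps saves no pools over a decoder that knows nothing about the overlap.

In contrast to [9], the bounds concern noisy $k$-set designs and the Bayes posterior, and they hold at every sublinear sparsity. To our knowledge, Theorem 7 is the first lower bound for a Gibbs pool decoder that holds from the data-independent start used in practice.

## 2 Stochastic Models

This section puts the model of [10] in asymptotic form. Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and "whp" means with probability tending to one.

### 2.1 Positives, Design and Pooling Results

Fix an integer $\ell\ge2$ and constants $\beta,\nu>0$. Let $K\to\infty$ with $K=o(n)$, and put
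$$s=\ell K,\qquad h=\ln(n/K),\qquad q=e^{-\nu}.$$
A *state* is a subset $x$ of the clones $[n]$, identified with its indicator vector.

**Assumption 1.** *The positive set $P$ is uniform among the sets formed by $K$ runs of $\ell$ consecutive clones, any two separated by at least $\ell$ negatives.*

For $\ell=2$ this is the positive pattern $(2K,K,0,0)$. The first simulation of [10] uses it with $K=3$.

**Assumption 2.** *There are $m\sim\beta Kh$ pools. Each clone $c$ independently enters a uniformly random $k$-set $A_c\subseteq[m]$ of pools, called its column, where $k\sim\nu m/s$.*

Thus $k\sim\nu\beta h/\ell$, and the load $\nu$ is the limiting mean number of positives in a pool. Write $N(x)=\bigcup_{c\in x}A_c$ and $A_x=(A_c)_{c\in x}$.

**Assumption 3.** *Given $P$ and the design, the results $r_1,\dots,r_m$ are independent. The law of $r_i$ is $F_1$ if $i\in N(P)$ and $F_0$ otherwise. Here $F_0\ne F_1$ are fixed, strictly positive distributions on a finite set.*

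Let $Q_u=uF_0+(1-u)F_1$. The limiting law of one result is $Q=Q_q$.

We generate the experiment in three independent parts.

- Name each positive by the label of its run and its offset in that run. Draw the named columns $A_P$ and then $r$.
- Draw the positions of the $K$ labeled runs uniformly.
- Draw a uniform column $B_c$ for every $c\in[n]$, and use it as $A_c$ if $c$ is negative.

Subsets of $P$ are identified with sets of names.

**Property 1 (Placement Property).** *For large $n$, given the positions of $K-j$ runs, the other $j$ runs are uniform over at least $(n/2)^j$ placements. In particular, they all meet a fixed state $x$ with probability at most $(2\ell|x|/n)^j$.*

Indeed, each placed run excludes at most $4\ell$ starting positions, and at most $\ell|x|$ starting positions make a run meet $x$.

### 2.2 Prior Distribution and Bayes Inference Model

The maximum entropy prior of [10] can be written as
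$$\mathbb P_\theta(x)=\frac1Z\prod_{i:\,x_i=1}z_{x_{i-2}x_{i-1}},\qquad x_{-1}=x_0=0,$$
where $z_{00}=e^{-\theta_1}$, $z_{01}=e^{-\theta_1-\theta_2}$, $z_{10}=e^{-\theta_1-\theta_3}$ and $z_{11}=e^{-\theta_1-\theta_2-\theta_3-\theta_4}$.

**Assumption 4.** *We have $z_{00}=\Theta(K/n)$ and $z_{01}=O(1)$, and all four weights are at least $e^{-O(h)}$. With $G=1+z_{01}/(1-z_{11})$, both $z_{11}$ and $z_{10}G$ are at most a constant smaller than $1$.*

The weights fitted in [10] are about $z_{00}=1.2/n$, $z_{01}=2$, $z_{10}=7\cdot10^{-6}$ and $z_{11}=0.002$. The independent prior of MCPD, in which the four weights are equal, is also allowed.

**Property 2 (Sparsity Property).** *We have $1\le Z\le e^{O(K)}$. For some constant $\gamma>0$, also $\sum_x\mathbb P_\theta(x)e^{\gamma|x|}\le e^{O(K)}$.*

To see this, cut a state into clusters at its gaps of length at least two. The clusters starting at a given clone have total weight at most $z_{00}G/(1-z_{10}G)=O(K/n)$. Hence $Z\le(1+O(K/n))^n$, and the empty state gives $Z\ge1$. The upper bound remains valid when all four weights are multiplied by $e^\gamma$ with $\gamma$ small.

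Define
$$L(x)=\prod_{i\in N(x)}\frac{F_1(r_i)}{Q(r_i)}\prod_{i\notin N(x)}\frac{F_0(r_i)}{Q(r_i)},\qquad W(x)=\mathbb P_\theta(x)L(x).$$
For a family $S$ of states, $W(S)$ is the sum of their weights. The posterior $\pi$ is proportional to $W$. We always have $|\ln L(x)|=O(m)$, and $W(x)$ involves only the columns of the clones in $x$.

### 2.3 Information Carried by Part of the Positives

The information that one result gives about a fraction $t$ of the positives is
$$I(t)=(1-q^t)D(F_1\|Q)+q^tD(Q_{q^{1-t}}\|Q),\qquad 0\le t\le1.$$

**Property 3 (Convexity Property).** *The function $I$ is strictly convex, with $I(0)=0$ and $I'(0)=\nu D(F_1\|Q)$.*

In terms of entropies, $I(t)=H(Q)-(1-q^t)H(F_1)-q^tH(Q_u)$, where $u=q^{1-t}$. Differentiation gives $I'(t)=\nu q\,D(F_1\|Q_u)/u$. This is strictly increasing in $u$, because $D(F_1\|Q_u)$ is strictly convex in $u$ and vanishes at $u=0$.

The two thresholds are
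$$\beta_F=\frac1{I(1)}\quad<\quad\beta_S=\frac1{\nu D(F_1\|Q)}.\tag{I}$$
The entropy of $P$ is $(1+o(1))Kh$, and the information term in the Necessity Theorem of [10] is $(I(1)+o(1))m$. That theorem therefore reads $\beta\ge\beta_F$.

For $J\subseteq P$ and $u\in[0,1]$, put
$$\Lambda_u(J)=\prod_{i\in N(J)}\frac{F_1(r_i)}{Q(r_i)}\prod_{i\notin N(J)}\frac{Q_u(r_i)}{Q(r_i)}.$$
The next two lemmas are used repeatedly. All lemmas are proved in the appendices.

**Lemma 1.** *There is an event $\mathcal T$, determined by $(A_P,r)$ and holding whp, on which $|N(P)|=(1-q+o(1))m$, each result $y$ occurs $(Q(y)+o(1))m$ times, and*
$$\frac1m\ln\Lambda_u(J)=I(t)-q^tD(Q_{q^{1-t}}\|Q_u)+o(1),\qquad t=|J|/s,\tag{II}$$
*uniformly in $J\subseteq P$ and $u\in[0,1]$.*

**Lemma 2.** *Fix the positions of the runs and a state $x$. Let $J=x\cap P$, and let $U$ be the fraction of the pools outside $N(J)$ that are also outside $N(x)$, with $U=1$ if there are no such pools outside $N(J)$. Then*
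$$\mathbb E[L(x)\mid A_P,r,U]\le(m+1)\Lambda_U(J).$$

## 3 Detecting Algorithms for Consecutive Positives

This section defines the samplers and the scan with which we compare them.

### 3.1 Block Samplers

Fix $1\le w\le\ell$. A *sweep* of a *$w$-block sampler* partitions $[n]$ into intervals of at most $w$ clones. It resamples each interval once from $\pi$, conditionally on the rest of the state. The partitions and update orders are fixed in advance and may vary between sweeps. MMCPD is the case $w=1$.

A *cold start* is an initial state $X_0$ that is independent of the experiment and has $O(K)$ clones whp. This includes the empty state and the Bernoulli start of [10].

A clone is *visited* once it has belonged to the state. A run is *touched* once one of its clones is visited. MMCPD estimates probabilities by sample frequencies, so it gives every unvisited clone the estimate zero.

### 3.2 A Single Scan

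The following decoder is separate decoding of items, due to Malyutov and Mateev [11] and developed by Scarlett and Cevher [14], followed by a filter for runs.

> **Scan Decoder**
>
> **Input:** the design, the results, and a constant $\varepsilon>0$.
>
> 1. Compute $\sigma_c=\sum_{i\in A_c}\ln\big(F_1(r_i)/Q(r_i)\big)$ for every clone $c$.
> 2. Mark $c$ if $\sigma_c\ge(1+\varepsilon)h/\ell$.
>
> **Output:** the union $\widehat P$ of all intervals of $\ell$ marked clones.

It takes $O(nk)$ operations, as does one sweep of MMCPD.

**Theorem 3 (Scan Theorem).** *If $\beta>(1+\varepsilon)\beta_S$, then whp $|\widehat P\triangle P|=o(K)$, and whp $\widehat P=P$ when $K=n^{o(1)}$. If $\beta>(1+\varepsilon)\ell\beta_S$, the same conclusions hold for the set $\{c:\sigma_c\ge(1+\varepsilon)h\}$, which ignores the order.*

*Proof.* The score of a positive is a sum of $k$ independent bounded terms. Its mean is $kD(F_1\|Q)\sim\beta h/(\ell\beta_S)$. By Hoeffding's inequality, the positive is unmarked with probability $e^{-\Omega(h)}$.

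Given $(P,A_P,r)$, the scores of the negatives are independent. On $\mathcal T$, Maclaurin's inequality gives
$$\mathbb E[e^{\sigma_c}\mid P,A_P,r]\le\Big(\frac1m\sum_i\frac{F_1(r_i)}{Q(r_i)}\Big)^k=e^{o(h)}.$$
So a negative is marked with probability at most $e^{-(1+\varepsilon)h/\ell+o(h)}$.

Every error arises from an unmarked positive, a marked negative within distance $\ell$ of $P$, or an interval of $\ell$ marked negatives. Since $n=Ke^h$, each source contributes $Ke^{-\Omega(h)}$ expected errors on $\mathcal T$. Markov's inequality proves the first assertion. The same estimates with threshold $(1+\varepsilon)h$ prove the second. ∎

## 4 A Lower Bound from a Cold Start

This section bounds the number of runs that a block sampler can touch.

### 4.1 Motivation and Related Work

The prior helps MMCPD to extend a run, but the first clone of the run must be accepted on the evidence of its own $k$ pools. When $\beta<\ell\beta_S$, far more than $K$ negatives have equally good evidence.

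Bottleneck arguments usually give no information about a prescribed start. Chen et al. [3] overcame this for the Metropolis process on planted cliques. Our argument uses a change of measure, applied only to the clones through which runs are first touched, and then counts placements.

### 4.2 Problem Formulation

Put
$$\alpha=\frac{w\beta}{\ell\beta_S},\qquad\text{so that}\qquad wkD(F_1\|Q)=(\alpha+o(1))h.\tag{III}$$
Assume $\alpha<1$, fix $0<\varepsilon<1-\alpha$, and let $T=\lfloor e^{(1-\alpha-\varepsilon)h}\rfloor$. Let $j=j(n)$ be a positive integer with
$$j=o(K),\qquad \ln(K/j)=o(h).\tag{IV}$$
One may always take $j=\lceil K/h\rceil$. When $K=n^{o(1)}$, one may take $j=1$.

We implement each update as a race. Every $0/1$ pattern of the block gets an independent exponential *clock* of mean one. The winner is the pattern that minimizes its clock divided by the weight $W$ of the resulting state. This gives the correct conditional law, and removing a losing pattern does not change the winner. By Assumption 1, a block meets at most one run.

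A *candidate* is a pair of sets of names $(R,J)$. Here $R$ is the union of $j$ runs, and $J\subseteq R$ contains at most $w$ clones from each of them. By (IV), the number of candidates is at most $\binom Kj2^{\ell j}=e^{o(jh)}$.

The *restricted sampler* of a candidate uses the same clocks and starts from $X_0\setminus(P\setminus R)$. At each update, it excludes every pattern containing

- a clone of $P\setminus R$, or
- a clone of $R\setminus J$ whose run it has not yet touched.

### 4.3 A Lower Bound on the Number of Sweeps

**Lemma 4.** *There is a deterministic $M=O(TKh)$ such that whp the original sampler visits at most $M$ clones in $T$ sweeps.*

Let $g_{R,J}$ be the conditional density of $A_J$ given $(r,A_{R\setminus J})$, relative to independent uniform columns.

**Lemma 5.** *For each fixed $\eta>0$, whp $g_{R,J}(A_J)\le e^{(\alpha+\eta)jh}$ for all candidates.*

Let $\mathcal E_{R,J}$ be the event that the restricted sampler touches all runs of $R$ within $T$ sweeps, having visited at most $M$ clones by that time. Write $\Pr'$ for probability in the experiment in which, after $r$ is drawn, the column of each $c\in J$ is replaced by $B_c$.

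**Lemma 6.** $\Pr'(\mathcal E_{R,J})\le\big(2\ell(M+jw)/n\big)^j$.

**Theorem 7 (Cold Start Theorem).** *Under Assumptions 1–4, let $1\le w\le\ell$, $\alpha=w\beta/(\ell\beta_S)<1$ and $0<\varepsilon<1-\alpha$, and let $j$ satisfy (IV). Then whp a $w$-block sampler from a cold start touches fewer than $j$ runs in its first*
$$\big\lfloor(n/K)^{1-\alpha-\varepsilon}\big\rfloor$$
*sweeps. In particular, it visits $o(K)$ positives, and it visits none if $K=n^{o(1)}$.*

*Proof.* Given $|X_0|=O(K)$, Property 1 shows that the expected number of runs meeting $X_0$ is $O(Ke^{-h})=o(j)$. So whp $X_0$ meets fewer than $j$ runs, and the conclusions of Lemmas 4 and 5 hold with $\eta=\varepsilon/2$.

Suppose that these events hold and that at least $j$ runs are touched. Let $R$ be the union of the first $j$. For each of these runs not touched by $X_0$, put into $J$ those of its clones that enter the state at its first touch. Then $(R,J)$ is a candidate. Up to the $j$th touch, its restricted sampler excludes only losing patterns, so it agrees with the original sampler. Hence $\mathcal E_{R,J}$ occurs.

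Now fix a candidate. Condition on $r$, $A_{R\setminus J}$, the positions, the columns of the negatives, $X_0$ and the clocks. Then $\mathcal E_{R,J}$ depends only on $A_J$. By the independence in Section 2.1, $A_J$ has density $g_{R,J}$, while the columns $(B_c)_{c\in J}$ are still independent and uniform. Therefore
$$\Pr\big(\mathcal E_{R,J},\ g_{R,J}(A_J)\le e^{(\alpha+\eta)jh}\big)\le e^{(\alpha+\eta)jh}\,{\Pr}'(\mathcal E_{R,J}).$$
We have $2\ell(M+jw)/n\le e^{-(\alpha+\varepsilon)h+o(h)}$. By Lemma 6, the sum of the displayed probabilities over all candidates is at most $e^{-\varepsilon jh/2+o(jh)}$, which tends to zero. ∎

## 5 A Lower Bound on the Mixing Time

This section gives an exponential lower bound, which holds even for chains that insert, delete or move whole runs.

### 5.1 Motivation and Related Work

We use the standard free energy well argument; see Ben Arous et al. [2] and, for group testing, [9]. Its delicate part is a lower bound on the weight of the states that miss $P$.

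Consecutive positives provide such states in abundance. The set $P$ has entropy about $Kh$. A set of $s$ scattered negatives covers about as many pools but has entropy about $\ell Kh$. Such sets can therefore imitate the results up to $\ell$ times the Fano bound. We prove this by soft covering, an idea of Wyner [17] that is related to the all-or-nothing results in [15] and [4].

### 5.2 A Lower Bound on the Escape Time

Let $S_b=\{x:|x\cap P|=b\}$ and
$$\Phi(t)=\beta I(t)-t.$$
This function is convex, with $\Phi(0)=0$, $\Phi'(0)=\beta/\beta_S-1$ and $\Phi(1)=\beta/\beta_F-1$.

**Lemma 8.** *(i) Whp, uniformly in $0\le b\le s$,*
$$W(S_b)\le\exp\big(Kh\,\Phi(b/s)+o(m)\big).$$
*(ii) For each fixed $\eta\in(0,1)$ there is $\delta\in(0,\eta)$ such that whp, uniformly in $b\ge(1-\delta)s$,*
$$W\big(\{x\in S_b:|x\setminus P|\ge\eta s\}\big)\le\exp\big(Kh\,\Phi(b/s)-\Omega(m)\big).$$

**Lemma 9.** *If $\beta\le\ell\beta_F$, then whp $W(S_0)\ge e^{-o(m)}$.*

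Fix a sequence $d=o(K)$. Call a Markov chain *local* if each step preserves $\pi$ and changes at most $d$ clones. The transition rule may vary with time. Block samplers are local for $d\ge w$, with one block update as a step.

**Theorem 10 (Trapping Theorem).** *Under Assumptions 1–4, suppose that $\beta<\beta_S$ and $\beta\le\ell\beta_F$. Fix $t\in(0,1)$ with $\Phi(t)<0$, as holds for all small $t$, and fix $0<\varepsilon<|\Phi(t)|$. Whp the experiment has the following property. Every local chain started from $\pi(\cdot\mid S_0)$ holds fewer than $ts$ positives throughout its first*
$$\exp\big((|\Phi(t)|-\varepsilon)K\ln(n/K)\big)$$
*steps, with probability $1-o(1)$.*

*Proof.* The initial law is pointwise at most $\pi/\pi(S_0)$. Each step preserves $\pi$, so the same is true at all times. To hold $ts$ positives, the chain must enter $S^*=\bigcup_{ts\le b<ts+d}S_b$. By Lemmas 8 and 9, the probability of being there at a given time is at most
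$$W(S^*)/W(S_0)\le\exp\big((\Phi(t)+o(1))Kh\big).$$
A union bound over the steps completes the proof. ∎

The next theorem shows that the posterior itself is accurate.

**Theorem 11.** *Under Assumptions 1–4, suppose that $\beta>\beta_F$ and $z_{01}z_{11}^{\ell-2}=\Omega(1)$. For each fixed $\eta\in(0,1)$, whp*
$$\pi(|x\triangle P|>2\eta s)\le e^{-\Omega(m)}.$$
*Consequently, whp the $s$ clones with the largest exact marginals include all but $o(s)$ positives.*

*Proof.* Since $L(P)=\Lambda_1(P)$, Property 2 and (II) give $W(P)\ge\exp(Kh\Phi(1)-o(m))$ on $\mathcal T$. Here $\Phi(1)>0$, and $\Phi(t)\le t\Phi(1)$ by convexity. Take $\delta$ from Lemma 8(ii). Part (i) of that lemma bounds the states with $b<(1-\delta)s$. Part (ii) bounds the remaining states that have at least $\eta s$ negatives. Both families have weight at most $e^{-\Omega(m)}W(P)$, which proves the first assertion.

Suppose that a clone lies in $x\triangle P$ with posterior probability at least $1/2$. For large $n$, it then does so jointly with $|x\triangle P|\le2\eta s$ with probability at least $1/4$. There are thus at most $8\eta s$ such clones. Every other positive has marginal above $1/2$, and every other negative has marginal below $1/2$. Since $\eta$ is arbitrary, the second assertion follows. ∎

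For these priors, every local chain therefore has mixing time $\exp(\Omega(Kh))$ when
$$\beta_F<\beta<\min\{\beta_S,\ell\beta_F\}.$$
By (I), this range is nonempty for every error model in Assumption 3, every load $\nu$ and every $\ell\ge2$. Since $\ln n=o(Kh)$, the bound also holds when time is counted in sweeps.

## 6 Numerical Values

This section evaluates the thresholds for the two error models tabulated in [10].

The load that minimizes the Fano bound satisfies the channel capacity condition $D(F_0\|Q)=D(F_1\|Q)=I(1)$. At this load, $\beta_S=\beta_F/\nu$.

TABLE 1: Rounded Thresholds for Pairs ($\ell=2$) at the Load Minimizing $\beta_F$

| Error model | $\nu$ | Fano bound $\beta_F$ | Scan threshold $\beta_S$ | Cold start bound $2\beta_S$ |
|---|---|---|---|---|
| Table 1 of [10] | 0.735 | 2.51 | 3.41 | 6.82 |
| Table 2 of [10] | 0.689 | 1.96 | 2.84 | 5.68 |

In both cases $\beta_S<2\beta_F$, so the trap persists up to the point where a single scan succeeds. At these loads, MMCPD with $(n/K)^{o(1)}$ sweeps needs at least about $2.7$ and $2.9$ times the Fano number of pools, respectively.

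## 7 Conclusion

For runs of equal length, the exact posterior identifies almost all positives just above the Fano bound. A Gibbs sampler with few sweeps cannot do so, and single-clone updates cost it a factor of at least $\ell$ in pools compared with a scan.

The cold start bound is polynomial, and we have not proved the exponential bound from a cold start. We also give no upper bound on the running time of MMCPD. The results are asymptotic and do not contradict the simulations of [10], which use $20{,}000$ sweeps on $1298$ clones.

## Appendix A: Proof of Lemma 1

First put each positive in each pool independently with probability $\kappa=k/m$. The value $k$ is the mode of $\mathrm{Bin}(m,\kappa)$. By Chebyshev's inequality, at least $3/4$ of the mass lies within $2\sqrt k$ of it, so it has probability at least $1/(7\sqrt k)$. Conditioning all $s$ columns to have size $k$ gives our design. This multiplies any probability by at most $(7\sqrt k)^s=e^{o(m)}$.

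In the independent model, fix $J$ and let $t=|J|/s$. The pairs $(\mathbf 1[i\in N(J)],r_i)$ are i.i.d. They take the values $(1,y)$ and $(0,y)$ with probabilities
$$(1-q^t)F_1(y)+o(1)\qquad\text{and}\qquad q^tQ_{q^{1-t}}(y)+o(1),$$
uniformly in $J$. By Hoeffding's inequality, some empirical frequency deviates from its mean by more than $\zeta$ with probability $O(e^{-2\zeta^2m})$. This absorbs both the conditioning factor and a union bound over the $2^s=e^{o(m)}$ sets $J$.

Let $\zeta\to0$ slowly, and let $\mathcal T$ be the event that no such deviation occurs. The ratios $\ln(Q_u(y)/Q(y))$ are bounded uniformly in $u$. Substituting the frequencies into $\ln\Lambda_u(J)$ therefore gives (II). The cases $J=P$ and $J=\emptyset$ give the other assertions. ∎

## Appendix B: Proof of Lemma 2

Let $V=[m]\setminus N(J)$. Given $(A_P,r,U)$, the set $V\setminus N(x)$ is a uniform subset of $V$ of size $U|V|$. It can be generated by selecting each pool of $V$ independently with probability $U$ and conditioning on that size. This size is a mode, so it has probability at least $1/(m+1)$. Without the conditioning, the expectation of $L(x)$ is $\Lambda_U(J)$. ∎

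## Appendix C: Proof of Lemma 4

Condition on the experiment and on $X_0$, with $|X_0|=O(K)$. Assumption 4 and Property 2 give $\mathbb P_\theta(X_0)\ge e^{-O(Kh)}$. Let $X_\tau$ be the state after sweep $\tau$. Since each sweep preserves $\pi$,
$$\Pr(X_\tau=x)\le\frac{\pi(x)}{\pi(X_0)}\le e^{O(Kh)}\mathbb P_\theta(x).$$
By Property 2, $\Pr(|X_\tau|>CKh)\le e^{-Kh}$ for a large constant $C$. Since $T\le e^h$, whp $|X_\tau|\le CKh$ for all $\tau\le T$.

Each clone is updated once per sweep, so every visited clone belongs to some $X_\tau$. Take $M=(T+1)CKh$. ∎

## Appendix D: Proof of Lemma 5

Fix a candidate, and put $V=[m]\setminus N(R\setminus J)$ and $S=N(J)\cap V$. Let $v_y$ and $a_y$ count the pools with result $y$ in $V$ and $S$, respectively. Write $v=|V|$ and $a=|S|\le jwk$. By Bayes' rule,
$$g_{R,J}(A_J)=\frac{\Pr(r\mid A_R)}{\Pr(r\mid A_{R\setminus J})}.$$

The law of $N(P\setminus R)$ is invariant under permutations of the pools. Hence, for fixed $(r,A_{R\setminus J})$, this density depends on $A_J$ only through $(a_y)$. A density that is constant on a class is at most the reciprocal of the reference probability of that class. Under uniform columns, $S$ is uniform in $V$ given its size. Thus
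$$\frac1{g_{R,J}(A_J)}\ge p(a)\,\frac{\prod_y\binom{v_y}{a_y}}{\binom va},\qquad p(a)=\Pr(|S|=a\mid A_{R\setminus J}).\tag{D.1}$$

Fix a small $\zeta>0$. The realized size has $p(a)<e^{-\zeta jk}$ with probability at most $(jwk+1)e^{-\zeta jk}$. Given the columns, the results in $S$ are i.i.d. with law $F_1$. So $|a_y-aF_1(y)|>\zeta jk$ for some $y$ with probability $O(e^{-2\zeta^2jk/w})$. There are $e^{o(jk)}$ candidates, so whp neither event occurs for any candidate.

By (IV), $jk=o(m)$. On $\mathcal T$ we therefore have $(v_y-a)/v=Q(y)+o(1)$ for all candidates. Stirling's formula gives
$$\frac{\prod_y\binom{v_y}{a_y}}{\binom va}\ge\frac{a!}{\prod_ya_y!}\prod_y\Big(\frac{v_y-a}{v}\Big)^{a_y}\ge\exp\Big(-\sum_ya_y\ln\frac{a_y}{aQ(y)}-o(jk)\Big).$$
The sum is a continuous function of $(a_y)$ and is homogeneous of degree one. It equals $aD(F_1\|Q)$ when $a_y=aF_1(y)$ for all $y$. By uniform continuity, it is therefore at most $jwkD(F_1\|Q)+\zeta'jk$, where $\zeta'\to0$ as $\zeta\to0$. For small $\zeta$, (D.1) and (III) give the claim. ∎

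## Appendix E: Proof of Lemma 6

Work under $\Pr'$. Fix $r$, the named columns $A_{R\setminus J}$, all columns $B_c$, the start, the clocks, and the positions of the runs outside $R$. Only the placement of the runs of $R$ remains random. By Property 1, it suffices to show that at most $(\ell(M+jw))^j$ placements produce $\mathcal E_{R,J}$.

We simulate the restricted sampler while learning the position of a run of $R$ only when it is *discovered*. Runs meeting the initial state are discovered at once. At each update, first compute a *provisional winner*. For this, apply the true rules to the runs whose positions are known, and treat every other clone $c$ as a negative with column $B_c$. There are two cases.

- The provisional winner contains no clone of an undiscovered run. It is then allowed by the true rules. Every truly allowed pattern entered the provisional race with its true weight, because the clones of $J$ have columns $B_c$. So the provisional winner is the true winner.
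- The provisional winner contains a clone of an undiscovered run. That run is now discovered, and we redo the update with the same clocks. The block meets no other run, so this gives the true winner.

In particular, each run is discovered no later than it is touched.

List, in order of first appearance, the distinct clones in the initial state and in the provisional winners. Break ties by position. On $\mathcal E_{R,J}$ all $j$ runs are discovered. At the last discovery the list has at most $M+jw$ entries, since provisional and true winners differ in at most $j$ updates.

Encode each run by the list index of its first listed clone and the offset of that clone in the run. There are at most $(\ell(M+jw))^j$ codes. A code determines the placement: repeat the simulation, and read off the position of a run when the list reaches its index, which is exactly when that run is discovered. ∎

## Appendix F: Proof of Lemma 8

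Condition on $(A_P,r)$ in $\mathcal T$, and put $t=b/s$. For any placement and any $x\in S_b$, Lemma 2 and (II) give
$$\mathbb E\,L(x)\le e^{mI(t)+o(m)},\tag{F.1}$$
where the expectation is over the columns of the negatives.

A state in $S_b$ meets at least $a=\lceil b/\ell\rceil$ runs. By Property 1, this has probability at most $2^K(2\ell|x|/n)^a$. Since $a\le K$, we have $(\gamma|x|/K)^a\le e^{\gamma|x|}$. Property 2 now yields
$$\sum_x\mathbb P_\theta(x)\Pr(x\in S_b)\le e^{O(K)}(K/n)^a\le e^{-tKh+O(K)}.\tag{F.2}$$
Multiplying (F.1) and (F.2) bounds $\mathbb E\,W(S_b)$. Markov's inequality with factor $e^K$ and a union bound over $b$ prove (i).

For (ii), put $\zeta=(1-q^\eta)/2$, and choose $\delta\in(0,\eta)$ with $q^\delta\ge1-\zeta/2$. Let $x\in S_b$ contain at least $\eta s$ negatives, and select $\lceil\eta s\rceil$ of them. At least $qm/2$ pools lie outside $N(x\cap P)$. In the independent model of Appendix A, the selected negatives miss each such pool with probability $1-2\zeta+o(1)$. The comparison made there and Hoeffding's inequality give $\Pr(U>1-\zeta)\le e^{-\Omega(m)}$.

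If $U\le1-\zeta$ and $t\ge1-\delta$, then $q^{1-t}-U\ge\zeta/2$. The divergence in (II) is then bounded away from zero. Splitting the expectation according to these two cases improves (F.1) by a factor $e^{-\Omega(m)}$. The rest of the argument is unchanged. ∎

## Appendix G: Proof of Lemma 9

Fix the placement. Among the negatives whose index is divisible by three, choose $s$ disjoint groups of size $n_0=\lfloor n/(4s)\rfloor$. A *decoy* consists of one clone from each group, and has prior probability $z_{00}^s/Z$. Let $B$ denote the columns of these groups, and define
$$Y(B,r)=n_0^{-s}\sum_{x\text{ a decoy}}L(x).$$
Then $W(S_0)\ge(z_{00}n_0)^sY/Z\ge e^{-O(K)}Y$. It remains to show that whp $\ln Y\ge-o(m)$. Note that $|\ln Y|=O(m)$, and that changing one result changes $\ln Y$ by $O(1)$.

**Step 1: results generated by a decoy.** Choose a uniform decoy $x^*$, and generate results $r'$ with $x^*$ as the positive set. Given $B$, their law is $\mu_B=Y(B,\cdot)\,Q^{\otimes m}$.

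The pair $(B_{x^*},r')$ has the law of $(A_P,r)$, and the remaining columns are independent of it. So Lemmas 1 and 2 apply to this pair. Group the decoys by their intersection $J$ with $x^*$. On the corresponding event $\mathcal T$,
$$\mathbb E[Y(B,r')\mid x^*,B_{x^*},r']\le\sum_{J\subseteq x^*}n_0^{-|J|}e^{mI(|J|/s)+o(m)}.$$
For $t=|J|/s$ we have $|J|\ln n_0=t\ell Kh+O(K)$. Convexity and $\beta\le\ell\beta_F$ give $mI(t)\le t\ell Kh+o(m)$. The sum is therefore at most $e^{o(m)}$. By Jensen's inequality on $\mathcal T$ and the bound $O(m)$ off it,
$$\Delta:=\mathbb E\,D(\mu_B\|Q^{\otimes m})=\mathbb E\ln Y(B,r')=o(m).$$

**Step 2: transfer to the true results.** The true results $r$ are independent of $B$ and have law $\mu=\mathbb E\mu_B$. By convexity of relative entropy, $D(\mu\|Q^{\otimes m})\le\Delta$.

Marton's inequality [12] states that any law $\mu'$ on result vectors has a coupling with $Q^{\otimes m}$ whose expected Hamming distance is at most $\sqrt{mD(\mu'\|Q^{\otimes m})/2}$. Apply it to $\mu_B$ and to $\mu$, and average over $B$. This gives
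$$\mathbb E\ln Y(B,r)\ge\Delta-O(\sqrt{m\Delta})\ge-o(m).\tag{G.1}$$

**Step 3: from expectation to probability.** Lemmas 1 and 2 with $J=\emptyset$ give $\mathbb E[Y\mid A_P,r]\le e^{o(m)}$ on $\mathcal T$. Jensen's inequality for $\ln(1+Y)$ then shows that the positive part of $\ln Y$ has expectation $o(m)$. By (G.1), so does its negative part. Markov's inequality finishes the proof. ∎

## References

[1] D.J. Balding and D.C. Torney, "The design of pooling experiments for screening a clone map," Fungal Genet. Biol., vol. 21, pp. 302–307, 1997.

[2] G. Ben Arous, A.S. Wein, and I. Zadik, "Free energy wells and overlap gap property in sparse PCA," Proc. COLT, 2020.

[3] Z. Chen, E. Mossel, and I. Zadik, "Almost-linear planted cliques elude the Metropolis process," Proc. SODA, 2023.

[4] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A.S. Wein, and I. Zadik, "Statistical and computational phase transitions in group testing," Proc. COLT, 2022.

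[5] C.J. Colbourn, "Group testing for consecutive positives," Ann. Combinatorics, vol. 3, pp. 37–41, 1999.

[6] R. Dorfman, "The detection of defective members of large populations," Ann. Math. Statistics, vol. 14, pp. 436–440, 1943.

[7] F. Iliopoulos and I. Zadik, "Group testing and local search: is there a computational-statistical gap?" Proc. COLT, 2021.

[8] E. Knill, A. Schliep, and D.C. Torney, "Interpretation of pooling experiments using the Markov chain Monte Carlo method," J. Computational Biology, vol. 3, pp. 395–406, 1996.

[9] M. Lovig and I. Zadik, "On the MCMC performance in Bernoulli group testing and the random max-set cover problem," arXiv:2410.09231, 2024.

[10] S. Luo and M. Zhang, "Pooling experiments for consecutive positives," Discussion Paper No. 1315, Department of Social Systems and Management, University of Tsukuba, 2014.

[11] M.B. Malyutov and P.S. Mateev, "Planning of screening experiments for a nonsymmetric response function," Math. Notes, vol. 27, pp. 57–68, 1980.

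[12] K. Marton, "Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration," Ann. Probability, vol. 24, pp. 857–866, 1996.

[13] A.N. Ravi and I. Shomorony, "Fundamental limits of non-adaptive group testing with Markovian correlation," arXiv:2501.12588, 2025.

[14] J. Scarlett and V. Cevher, "Near-optimal noisy group testing via separate decoding of items," IEEE J. Sel. Topics Signal Process., vol. 12, pp. 902–915, 2018.

[15] L.V. Truong, M. Aldridge, and J. Scarlett, "On the all-or-nothing behavior of Bernoulli group testing," arXiv:2001.10137, 2020.

[16] T. Ueno and S. Kijima, "GPU-parallelization of Markov chain pool decoding with unbiased MCMC," arXiv:2608.30239, 2026.

[17] A.D. Wyner, "The common information of two dependent random variables," IEEE Trans. Inf. Theory, vol. 21, pp. 163–179, 1975.
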